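# Base Fee Manipulation in EIP-1559 Without Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Ethereum's EIP-1559, an empty block lowers the *base fee*, the part of each transaction fee that is burned. Azouvi, Goren, Heimbach and Hicks showed that a minority miner can profit from this once her share of the mining power passes an explicit threshold. They assume steady demand, independent proposer draws and users who pass the fee reduction on as a tip, and they compare payouts over one run of consecutive turns. Their proof solves a Markov chain for each strategy. In this paper, we obtain the same threshold in the same model from a one-line identity, by crediting each payout of the attack to the block before it. The same step yields their two thresholds for a second miner. The last of these needs its denominator to be positive, which is automatic when the first miner holds at most half of the power.

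## 1 Introduction

Ethereum has priced its block space through EIP-1559 [4] since August 2021. A transaction pays a base fee, which is burned, and a tip, which the miner keeps. The base fee rises after a large block and falls after a small one. Roughgarden [9] proved that a *myopic* miner, one who values only the block at hand, gains nothing by departing from the intended behavior.

A miner who also values later blocks has another option. She can give up the tips of one block by leaving it empty, and collect the resulting drop in the base fee for as long as she keeps being elected. Azouvi et al. [1] analyzed this attack under steady demand, with independent elections and users who adapt their tips. Let $h$ be the payout of an honest block and $a$ that of a target-size block at the lowered fee. Their main theorem says that, over a run of consecutive turns starting at the usual base fee, a miner with power $p_x$ profits in expectation if $p_x>h/a$. For their reference parameters, this threshold is below 28%. They prove it by solving two Markov chains and comparing the resulting closed forms.

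This paper shows that neither expected payout needs to be computed. An honest miner earns $h$ for each of her blocks. An attacker earns $a$ for each of her blocks *that is followed by another of her blocks*, and every block is so followed with probability $p_x$. Thus, a block is worth $h$ under one strategy and $p_x a$ under the other, which is the theorem.

The same step proves the two remaining theorems of [1], on a smaller miner who joins or initiates the attack. The second of them is false as printed when its denominator is negative, and we state it in a form that is valid for either sign. The model, the strategies and the thresholds are due to [1]. Our contribution is the proofs and this correction.

## 2 Block Rewards under EIP-1559

**Block proposals.** Time is divided into slots. In each slot, one miner is elected and chooses the transactions of the next block. The fixed block reward does not depend on this choice, so we leave it out.

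**Transaction fees.** Blocks have target size $s^*$ and maximum size $2s^*$. If block $i$ has size $s[i]$ and base fee $b[i]$, then

$$b[i+1]=b[i]\left(1+\phi\cdot\frac{s[i]-s^*}{s^*}\right), \tag{2.1}$$

where $0<\phi<1$. Ethereum uses $\phi=1/8$. An empty block therefore multiplies the base fee by $1-\phi$, and a target-size block leaves it unchanged. Every transaction has unit size and names a fee cap $c_{tx}$ and a maximum tip $\varepsilon_{tx}$. If it is included at base fee $b\le c_{tx}$, the miner receives $\min\{\varepsilon_{tx},c_{tx}-b\}$.

## 3 Model and Assumptions

We work in the model of [1] throughout.

**Users.** At the target base fee $b^*>0$, users bid a cap of $b^*+\varepsilon$ and a tip of $\varepsilon>0$. At the *low* base fee $(1-\phi)b^*$, they bid a cap of $b^*+(1-\alpha)\varepsilon$ and a tip of $\phi b^*+(1-\alpha)\varepsilon$, where $0<\alpha\le1$. In this way they save $\alpha\varepsilon$ each and leave the rest of the reduction to the miner.

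**Miners.** Each miner has a fixed share of the power, which is her probability of winning any given slot. Elections in different slots are independent, and miners do not share revenue.

**Steady state.** Every block faces the same decreasing demand curve, on which $s^*$ transactions are willing to pay $b^*+\varepsilon$. A target-size block hence pays its miner

$$h=s^*\varepsilon \quad\text{at the target fee,}\qquad a=s^*\bigl(\phi b^*+(1-\alpha)\varepsilon\bigr)\quad\text{at the low fee.} \tag{3.1}$$

**Runs.** Strategies are compared over a *run* of consecutive turns. A run opens in slot 1 with a block of the miner whose decision we study. It ends just before the first slot won by an outsider, meaning anyone but $X$ in Section 4 and anyone but $X$ and $Y$ in Section 5. The outsiders have positive total power, and their turn is taken to restore the base fee to $b^*$. We write $H$ and $A$ for the miner's payout during the run when she is honest and when she attacks. A deviation is *rational* if $\mathbb E[A]>\mathbb E[H]$.

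## 4 A Single Miner's Deviation

Let miner $X$ have power $0<p_x<1$, and let her run open at base fee $b^*$.

**Honest strategy.** $X$ fills each block to the target size. The fee stays at $b^*$, and every block of the run pays $h$.

**Deviation.** $X$ proposes an empty block when the fee is $b^*$ and a target-size block when it is low. By Equation 2.1, the fee is low after each of her blocks. The first block of the run thus pays nothing, and every later one pays $a$.

The following is the main theorem of [1], together with the exact ratio of the two payouts.

**Theorem 1.** *In the model of Section 3, $\mathbb E[A]=\frac{p_x a}{h}\,\mathbb E[H]$. The deviation of $X$ is therefore rational if and only if*

$$p_x>\frac{h}{a}=\frac{\varepsilon}{\phi b^*+(1-\alpha)\varepsilon}.$$

*Proof.* Given in Appendix A. ∎

For the reference values $\phi=1/8$, $\varepsilon/b^*=1/25$ and $\alpha=1/2$ of [1], the threshold is $8/29\approx0.276$.

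## 5 The Response of a Second Miner

As in [1], assume now that the deviation of $X$ is rational, so that $a>h$, and that $X$ carries it out. She empties her block at the fee $b^*$ and fills it to the target size at the low fee, whoever lowered it. A second miner $Y$ has power $0<p_y<p_x$, with $p_x+p_y<1$.

### 5.1 Joining the Attack

Here the run opens with a block of $Y$ at the low fee.

**Honest strategy.** At the low fee, $Y$ proposes a block of size $2s^*$ and receives

$$f=(1+\Delta)a, \tag{5.1}$$

where $\Delta\in[0,1]$ measures the value of the extra transactions. We keep the approximation of [1] that this block returns the fee to $b^*$, the exact value being $(1-\phi^2)b^*$. At the fee $b^*$, she proposes a target-size block and receives $h$. In both cases she leaves the fee at $b^*$.

**Deviation.** $Y$ proposes target-size blocks only. The fee stays low for the whole run, and each of her blocks pays $a$.

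**Theorem 2.** *Under the assumptions of Section 5, joining the attack is rational for $Y$ if and only if*

$$p_y>\frac{\Delta a}{f-h}=\frac{\Delta\bigl((1-\alpha)\varepsilon+\phi b^*\bigr)}{(1-\alpha)\Delta\varepsilon+(1+\Delta)\phi b^*-\alpha\varepsilon}.$$

*Proof.* Given in Appendix A. ∎

For the reference values and $\Delta=0.2$, the threshold is about $0.216$.

### 5.2 Initiating the Attack

Here the run opens with a block of $Y$ at the fee $b^*$.

**Honest strategy.** $Y$ acts as in Section 5.1. She receives $f$ for a block that directly follows one of $X$, and $h$ for any other.

**Deviation.** $Y$ leaves her first block empty and fills the later ones to the target size. Each of the later ones pays $a$.

To state the result, let $D=\bigl(a-p_x(f-h)\bigr)/s^*$. By Equations 3.1 and 5.1,

$$D=(1-\alpha)\varepsilon+\phi b^*(1-p_x)+(1+\Delta)\varepsilon\alpha p_x-\Delta p_x(\varepsilon+\phi b^*).$$

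**Theorem 3.** *Under the assumptions of Section 5, initiating the attack is rational for $Y$ if and only if*

$$p_y\,D>\varepsilon(1-p_x).$$

*Proof.* Given in Appendix A. ∎

For $D>0$, this is the condition $p_y>\varepsilon(1-p_x)/D$ of [1]. Since $f\le 2a$, we have $s^*D\ge(1-2p_x)a+p_xh$, so $D$ is positive whenever $p_x\le1/2$.

For larger $p_x$ the sign matters. The reference values with $p_x=0.6$, $p_y=0.2$ and $\Delta=1$ give $D=-b^*/200$. The quotient condition then holds trivially, although Theorem 3 shows that the deviation is not rational.

## 6 Discussion

**What becomes simpler.** The proofs in [1] are elementary, but they evaluate each strategy separately. They use six Markov chains, with three linear equations for Theorem 1, five for Theorem 2 and seven for Theorem 3. Our proofs have no chains and solve no equations. Both payouts appear as multiples of the miner's expected number of blocks, and this number cancels without being evaluated.

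**Revenue per slot.** If we measure revenue per slot instead of per run, two elections suffice for the threshold of Theorem 1. Fix any slot of the blockchain other than the first. An honest $X$ earns $h$ there if she wins that slot. An attacking $X$ earns $a$ if she wins both that slot and the previous one, and nothing otherwise. The expected payouts are $p_xh$ and $p_x^2a$, so their ratio is again $p_xa/h$. This version also covers $p_x=1$, where a run never ends.

**Dependent elections.** Suppose only that a run of $X$ has finite expected length and that, having reached any slot, it continues with probability at least $p$. The proof of Theorem 1 then applies with $r_{t+1}\ge p\,r_t$ and gives $\mathbb E[A]\ge\frac{pa}{h}\mathbb E[H]$. Hence $p>h/a$ remains sufficient without independence.

## 7 Related Work

**Manipulation of the base fee.** The risk of empty blocks was raised in the proposal itself [4], and Roughgarden [9] examined how a dominant miner could use them to drive the fee down. The closest work to ours is that of Azouvi et al. [1], which contains the only earlier proofs of these thresholds that we know of. As described there, Hougaard and Pourpouneh [8] concurrently found profitable minority deviations in a different model, where excluded transactions accumulate and users do not adapt. More recently, Berger, Felten and Fritsch [3] characterized the cheapest way to spread a given amount of gas over a time window under exponential fee updates. They cite the attack of [1], but their problem is deterministic and does not involve mining power.

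**Mining attacks without Markov chains.** Eyal and Sirer [5] analyzed selfish mining with a Markov chain. Grunspan and Pérez-Marco later treated it through martingales [6] and Dyck words [7]. Bahrani and Weinberg [2, Appendix D] derived its profitability threshold by a short argument that avoids the chain. Our aim for base fee manipulation is the same as theirs. The counting step we use is a special case of the standard argument for Wald's identity [10], and we prove the instances we need directly.

## 8 Conclusion and Future Work

Within the model of [1], all three profitability conditions follow from crediting a payout to the miner's previous block. They concern specific deviations and say nothing about the best one. It would be useful to know whether the same accounting can handle the exact recovery of the base fee between runs, or the averaged update rule that [1] proposes as a mitigation and evaluates by simulation.

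## A Deferred Proofs

**Theorem 1 (restated).** *In the model of Section 3, $\mathbb E[A]=\frac{p_xa}{h}\mathbb E[H]$, and the deviation of $X$ is rational if and only if $p_x>h/a$.*

*Proof.* Let $r_t$ be the probability that the run reaches slot $t$, so that $r_1=1$ and $r_{t+1}=p_xr_t$. The honest strategy pays $h$ per block from slot 1 on, and the deviation pays $a$ per block from slot 2 on. Hence

$$\mathbb E[A]=\sum_{t\ge1}a\,r_{t+1}=\frac{p_xa}{h}\sum_{t\ge1}h\,r_t=\frac{p_xa}{h}\,\mathbb E[H].$$

As $h>0$ and $p_x<1$, we have $0<\mathbb E[H]<\infty$, and the claim follows. ∎

**Theorem 2 (restated).** *Under the assumptions of Section 5, joining the attack is rational for $Y$ if and only if $p_y>\Delta a/(f-h)$.*

*Proof.* Let $E_t$ be the event that slot $t$ lies in the run and belongs to $Y$. Her expected number of blocks is $n=\sum_{t\ge1}\Pr[E_t]$. It is positive, and it is finite because $\Pr[E_t]\le(p_x+p_y)^{t-1}$.

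Call a block of $Y$ a *repeat* if it directly follows another of her blocks in the run. Slot $t+1$ holds a repeat exactly when $E_t$ occurs and $Y$ wins slot $t+1$, which has probability $p_y\Pr[E_t]$. She therefore expects $p_yn$ repeats.

If $Y$ is honest, a repeat meets the fee $b^*$ and pays $h$. Any other block of hers opens the run or follows a block of $X$, so it meets the low fee and pays $f$. If she joins, each of her blocks pays $a$. Thus

$$\mathbb E[A]-\mathbb E[H]=n\bigl(a-p_yh-(1-p_y)f\bigr)=n\bigl(p_y(f-h)-\Delta a\bigr).$$

The claim follows since $f\ge a>h$. ∎

**Theorem 3 (restated).** *Under the assumptions of Section 5, initiating the attack is rational for $Y$ if and only if $p_yD>\varepsilon(1-p_x)$.*

*Proof.* Keep $E_t$ and $n$ from the previous proof. Given $E_t$, miner $Y$ has a further block in the run exactly when she wins the first slot after $t$ that $X$ does not win. This event depends only on the elections after slot $t$ and has probability $q=p_y/(1-p_x)$. Summing over $t$, she expects $qn$ blocks other than her last, and hence $qn$ blocks other than her first.

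In expectation, $p_yn$ of the blocks after her first are repeats. The remaining $(q-p_y)n=p_xqn$ directly follow a block of $X$.

The deviation pays $a$ for each of her blocks but the first. The honest strategy pays $h$ for each of her blocks, plus $f-h$ for each one that directly follows a block of $X$. Thus

$$\mathbb E[A]-\mathbb E[H]=n\bigl(qa-h-p_xq(f-h)\bigr)=n\,s^*(qD-\varepsilon),$$

which is positive exactly when $p_yD>\varepsilon(1-p_x)$. ∎
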